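\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{url}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{obser}{Observation}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Limits of the Reduced Graph Method for Constrained Multi-Agent Path Finding on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many agents can be handled by the reduction of constrained Multi-Agent Path Finding to standard MAPF due to Ardizzoni, Consolini, Locatelli and Saccani. This number is governed by the size of the largest strongly connected reduced graph (the $\C$-MIS problem). We consider obstacle-free grids on which agents move one at a time and cannot be adjacent. On the $n\times n$ grid with alternating one-way lanes and even $n$, the optimum is exactly $n(n+2)/4$, and no planner can keep more agents in motion than the reduction does. On the two-way grid, where the optimum was known only for $n\le5$, it is $\frac25n^2-\Theta(n)$, and the reduction loses asymptotically one fifth of the agents that can be kept in motion. There, the random heuristic proposed for $\C$-MIS misses the optimum by a constant factor, except with exponentially small probability. We also find the optimal density on two-way square grids for every even safety distance, and show that for non-adjacent agents in dimension $d\ge3$ it lies between $1/3$ and $1/3+O(d^{-2})$.
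\end{abstract}

\section{Introduction}
We consider a fleet of agents that move on a directed graph and must stay at a safety distance from each other, as automated guided vehicles (AGVs) do in a warehouse. This is a case of the constrained Multi-Agent Path Finding problem ($\C$-MAPF in what follows) of Ardizzoni, Consolini, Locatelli and Saccani~\cite{ACLS}.

Since $\C$-MAPF is NP-hard, these authors convert it to standard MAPF. They select a set $W$ of vertices at which agents may rest. Then, they draw an arc from $u\in W$ to $v\in W$ if an agent can travel from $u$ to $v$ while all other vertices of $W$ are occupied. The result is the \emph{reduced graph} $G_W$, and $W$ is called \emph{independent} if $G_W$ is strongly connected. The method can move at most $|W|-1$ agents, so its reach depends on the largest independent set. Finding this set is the $\C$-MIS problem.

The benchmark for $\C$-MIS in~\cite{ACLS} is the $n\times n$ grid on which agents cannot be adjacent. It is solved there for $n\le5$, the last case in more than 20 hours, and heuristic values are given up to $n=12$. This leaves two questions. How much can a better algorithm for $\C$-MIS gain? And how many agents does the reduction lose, even with the best $W$?

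The answers depend on the orientation of the lanes. For instance, consider Figure~\ref{fig:oneway}, where lanes are one-way. The 12 marked vertices form an independent set, so the reduction keeps 11 agents moving. We will see that no planner can do so with 12. In Figure~\ref{fig:twoway}, lanes are two-way. The marked set has 54 vertices, against the 50 found in~\cite{ACLS}, and we will see that no independent set has more than 58. However, 66 agents, placed as a checkerboard on the first 11 columns, can move back and forth forever.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8,>=stealth]
\foreach \x/\y in {1/0,3/0,0/1,2/1,4/1,1/2,3/2,0/3,2/3,4/3,1/4,3/4}
  \fill[black!12] (\x,\y) rectangle (\x+1,\y+1);
\foreach \k in {0,...,4}{
  \foreach \l in {0,2,4}{
    \draw[->] (\k+.2,\l)--(\k+.8,\l);
    \draw[<-] (\l,\k+.2)--(\l,\k+.8);}
  \foreach \l in {1,3,5}{
    \draw[<-] (\k+.2,\l)--(\k+.8,\l);
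    \draw[->] (\l,\k+.2)--(\l,\k+.8);}}
\foreach \x in {0,...,5} \foreach \y in {0,...,5}
  \draw[fill=white] (\x,\y) circle (.14);
\foreach \x/\y in {0/0,2/0,4/0,0/2,2/2,0/4,5/5,3/5,1/5,5/3,3/3,5/1}
  \fill[blue] (\x,\y) circle (.17);
\end{tikzpicture}
\caption{An optimal solution of $\C$-MIS on the one-way grid $M_6$. The shaded squares are the four-vertex blocks of Section~\ref{sec:oneway}.}
\label{fig:oneway}
\end{figure}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.42]
\draw[black!40] (0,0) grid (11,11);
\foreach \y in {0,2,7} \foreach \x in {0,3,5,8,10} \fill[blue] (\x,\y) circle (.25);
\foreach \y in {4,9,11} \foreach \x in {1,3,6,8,11} \fill[blue] (\x,\y) circle (.25);
\foreach \y in {3,8} \foreach \x in {2,4,7,9} \fill[blue] (\x,\y) circle (.25);
\foreach \x in {1,6,11} \fill[blue] (\x,1) circle (.25);
\foreach \x in {0,2,5,7,10} \fill[blue] (\x,5) circle (.25);
\foreach \x in {1,4,6,9,11} \fill[blue] (\x,6) circle (.25);
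\foreach \x in {0,5,10} \fill[blue] (\x,10) circle (.25);
\end{tikzpicture}
\caption{An independent set of 54 vertices on the two-way grid $\Gamma_{12}$.}
\label{fig:twoway}
\end{figure}

\medskip\noindent{\bf Statement of contribution}

\smallskip\noindent All grids are free of obstacles, and agents move one at a time. Unless we give another safety distance, the constraint is that agents cannot be adjacent.

\smallskip\noindent 1) On the $n\times n$ grid with alternating one-way lanes and even $n$, the optimum of $\C$-MIS is $n(n+2)/4$, with exactly two optimal sets (Theorem~\ref{th:oneway}). Here, the reduction keeps as many agents in motion as any planner can (Theorem~\ref{th:lossless}).

\smallskip\noindent 2) On the two-way $n\times n$ grid, $n\ge5$, we construct an independent set with at least $\frac25n(n-1)$ vertices. We prove that none has more than $\frac25(n^2+1)$ vertices, nor more than $\frac25n^2-\frac2{15}n+5$ (Theorem~\ref{th:twoway}). We also show that the \emph{Random} heuristic of~\cite{ACLS}, started from the empty set, needs $e^{\Omega(n^2)}$ restarts in expectation to match the construction (Proposition~\ref{prop:random}).

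\smallskip\noindent 3) For every fixed even safety distance $D$, the optimal density on large two-way square grids is $4/(2D^2+D)$ (Theorem~\ref{th:even}). For non-adjacent agents on large two-way grids of dimension $d\ge3$, it is at least $1/3$ and at most $1/\bigl(3-\frac1{d(d-1)}\bigr)$ (Theorem~\ref{th:dim}). In all these two-way cases, the reduction loses a constant fraction of the agents, whatever $W$ is chosen (Corollary~\ref{cor:ratio}).

\medskip\noindent{\bf Comparison with existing literature.}
The closest work is~\cite{ACLS}, from which we take the definitions and the numerical values. We are not aware of later bounds for $\C$-MIS on grids. Guo and Yu~\cite{GuoYu} study well-connected sets, in which every pair of vertices is joined by a path that avoids the others. They bound the size of these sets by a charging argument, and estimate it on grids by experiments. Gue~\cite{Gue} bounds the density of grid storage systems with limited retrieval depth. These two models have no safety distance and ask for connected aisles. In $\C$-MIS, only the reduced graph has to be connected, and our sets leave no network of aisles.

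Without labels, motion of non-adjacent agents is the token sliding problem, which is PSPACE-complete~\cite{HD}. Reference~\cite{STO} gives algorithms for larger distances, and \cite{ZKY} proves PSPACE-completeness for large agents. These works concern the solution of a given instance, and do not consider reduced graphs.

Two of our tools are classical. Counting the occupied neighbors of empty sites is standard for lattice gases (see, for instance, \cite{WBK}); we combine it with the connectivity of $G_W$. The blocks of Section~\ref{sec:oneway} express the fact that the one-way (Manhattan) lattice is a line digraph, which was used by Kasteleyn~\cite{Kas}.

\medskip\noindent{\bf Notation.}
Distances in $\Z^d$ are $\ell_1$ distances. Two points are \emph{adjacent}, or \emph{neighbors}, if their distance is 1, regardless of the direction of any arc. A \emph{direction} is one of the vectors $\pm e_1,\ldots,\pm e_d$. Point $(x,y)$ lies in column $x$ and row $y$, and its \emph{parity} is that of $x+y$. Constants in $O(\cdot)$ terms that involve $n$ may depend on $D$ and $d$.

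\section{Problem Definition}
The \emph{two-way grid} $\Gamma_{n,d}$ has vertex set $\{0,\ldots,n-1\}^d$ and both arcs between any two adjacent vertices. We treat it as an undirected graph, and write $\Gamma_n=\Gamma_{n,2}$. For even $n$, the \emph{one-way grid} $M_n$ is the following orientation of $\Gamma_n$: even rows point east, odd rows west, even columns south, and odd columns north. Its boundary is a directed cycle, and every vertex has an incoming and an outgoing arc.

Let $G=(V,E)$ be one of these grids, and let $D\ge2$ be an integer, the \emph{safety distance}. A set of points is \emph{admissible} if its elements have pairwise distance at least $D$. The constraint set $\C$ is the family of admissible subsets of $V$. As usual, we call the agents \emph{pebbles}. A \emph{plan} is a sequence of moves, each taking one pebble along one arc to an empty vertex. It is \emph{consistent} if the occupied set is always admissible. The next two definitions specialize those of~\cite{ACLS}.

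\begin{defn}{(\textbf{Reduced graph}).}
Let $W\in\C$ and let $u,v\in W$ be distinct. A \emph{route} from $u$ to $v$ is a directed path of $G$ from $u$ to $v$ whose vertices all have distance at least $D$ from $W\setminus\{u,v\}$. The reduced graph $G_W$ has vertex set $W$, and has arc $(u,v)$ if and only if there is a route from $u$ to $v$.
\end{defn}

\begin{defn}{(\textbf{$\C$-MIS}).}
A set $W\in\C$ is \emph{independent} if $G_W$ is strongly connected. We denote by $\mu(G,D)$ the largest cardinality of an independent set.
\end{defn}

We use the word ``independent'' only in this sense. It is shown in \cite[Section IV]{ACLS} that, if $G$ is strongly connected, every subset of an independent set is independent. To compare the reduction with arbitrary planners, we use the following quantity.

\begin{defn}{(\textbf{Fleet capacity}).}
We denote by $\nu(G,D)$ the largest number of pebbles for which there are an initial configuration and an infinite consistent plan that moves every pebble infinitely often.
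\end{defn}

For $D=2$, we write $\mu(G)$ and $\nu(G)$.

\begin{obser}\label{obs:hole}
The largest number of pebbles that can be kept moving on a strongly connected reduced graph is $\mu(G,D)-1$. In particular, $\mu(G,D)-1\le\nu(G,D)$.
\end{obser}
\begin{proof}
A move on $G_W$ needs an empty vertex of $W$. Conversely, let $|W|\ge2$ and occupy all vertices of $W$ but one. Let the hole run backwards, forever, along a closed walk through all vertices of $G_W$. Then every pebble moves infinitely often. Replacing each move by a route gives a consistent plan on $G$.
\end{proof}

The same limit holds for the two-stage variant in~\cite{ACLS}, which switches between reduced graphs, since each stage runs on a single $G_W$.

\section{$\C$-MIS problem on one-way grids}\label{sec:oneway}
In this section, $G=M_n$, $n=2m$ and $D=2$. As an example, take the shaded square of Figure~\ref{fig:oneway} with lower left corner $(1,0)$. Vertices $(1,0)$ and $(2,1)$ are not adjacent, so two pebbles may occupy them. However, both vertices have out-neighbors $(2,0)$ and $(1,1)$. Hence, the two pebbles block each other forever. This deadlock determines the optimum.

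A \emph{block} is a non-empty set of the form
\[
(\{a,a+1\}\times\{b,b+1\})\cap V,\qquad a,b\in\Z,\quad a+b\text{ odd}.
\]
The following properties are immediate from the definition of $M_n$.
\begin{itemize}
\item[B1)] The blocks with odd $a$ partition $V$ into $m(m+1)$ sets, and so do those with even $a$. Two distinct blocks share at most one vertex.
\item[B2)] Every arc lies in a block. A block is either a single arc of the boundary, from its \emph{source} to its \emph{sink}, or a unit square with two opposite sources, two opposite sinks, and an arc from each source to each sink.
\item[B3)] Every vertex is a source of one of its two blocks, which contains all its outgoing arcs. It is a sink of the other one, which contains all its incoming arcs.
\end{itemize}
The quarter turn $(x,y)\mapsto(n-1-y,x)$ is an automorphism of $M_n$, and it changes the parity of every vertex. Define
\begin{align*}
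W^-&=\{(x,y)\in V: x,y\text{ even},\ x+y\le n-2\},\\
W^+&=\{(x,y)\in V: x,y\text{ odd},\ x+y\ge n\},
\end{align*}
and $W^*=W^-\cup W^+$. The half turn exchanges $W^-$ and $W^+$.

\begin{thm}\label{th:oneway}
For every even $n\ge2$, $\mu(M_n)=n(n+2)/4$. The only optimal sets are $W^*$ and its image under the quarter turn.
\end{thm}
\begin{proof}
\emph{Upper bound.} The case $n=2$ is a directed 4-cycle, for which the statement is clear. Let $n\ge4$, and let $W$ be independent with $|W|\ge3$. Suppose that a block contains two vertices $u,u'\in W$. They are not adjacent, so they are its two sources or its two sinks. If they are sources, every out-neighbor of one is adjacent to the other. Hence, no arc of $G_W$ leaves $\{u,u'\}$. If they are sinks, no arc enters $\{u,u'\}$. Both cases contradict strong connectivity. Thus, every block contains at most one vertex of $W$, and B1) gives $|W|\le m(m+1)=n(n+2)/4$.

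\emph{Construction.} Set $W^*$ has $m(m+1)$ vertices, all of even parity, so it is admissible. Consider two vertices of $W^-$ at distance 2 in a row or a column. The other neighbors of their midpoint have odd coordinates with sum at most $n-2$, so they are not in $W^*$. Hence, $G_{W^*}$ contains all steps of length 2 to the east or to the south within $W^-$.

Next, let $(x,y)\in W^-$ with $x+y=n-2$. The path through $(x,y)$, $(x+1,y)$, $(x+1,y+1)$ is a route, since $(x+2,y)$ and $(x+1,y-1)$ are not in $W^*$. In particular, there is an arc from $(n-2,0)$ to $(n-1,1)$. Every vertex of $W^-$ lies on a path of $G_{W^*}$ from $(0,n-2)$ to $(n-2,0)$: go south, east, south and east. By the half turn, every vertex of $W^+$ lies on a path from $(n-1,1)$ to $(1,n-1)$, and there is an arc from $(1,n-1)$ to $(0,n-2)$. So $G_{W^*}$ is strongly connected.

\emph{Uniqueness.} Let $W$ be optimal. By B1), every block contains exactly one vertex of $W$. Consider a route $u=z_0,z_1,\ldots,z_r=v$, where $r\ge2$, and let $B_i$ be the block of arc $(z_i,z_{i+1})$. Every vertex of $B_i$ is within distance 1 of the route, so $B_i$ contains $u$ or $v$. By B1) and B3), consecutive blocks belong to different partitions, and $B_i\cap B_{i+1}=\{z_{i+1}\}$.

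Suppose that $r\ge3$. Then $B_0\ne B_2$, since they meet $B_1$ in different vertices. So $B_0$ and $B_2$ are disjoint. Thus, $u$ lies in neither $B_1$ nor $B_2$, and $v\in B_1\cap B_2=\{z_2\}$, a contradiction. Hence, all routes have length 2, and all vertices of $W$ have the same parity. Up to the quarter turn, this parity is even.

Now consider a diagonal $x+y=c$, with $c$ even. Its first vertex is the only even vertex of a boundary block, so it is in $W$. Any two consecutive vertices of the diagonal are the only even vertices of a block, so exactly one of them is in $W$. These conditions determine $W$, which must be $W^*$.
\end{proof}

Admissible sets of $M_n$ can have $n^2/2$ vertices, about twice as many as $W^*$. Nevertheless, the reduction loses no pebble.

\begin{thm}\label{th:lossless}
For every even $n\ge2$, $\nu(M_n)=\mu(M_n)-1$.
\end{thm}
\begin{proof}
Consider a consistent plan that moves every pebble infinitely often. The two sources of a block are never both occupied, since neither pebble could move again. Once every pebble has moved, the two sinks of a block are never both occupied either. Indeed, the later of the two pebbles would have come from a source of the block, which is adjacent to the earlier pebble.

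From that time on, every block contains at most one pebble. Take a later move, from $z$ to $z'$. The block of which $z'$ is a source does not contain $z$. After the move it contains only the moved pebble, so before the move it was empty. By B1), there are at most $m(m+1)-1$ pebbles. Observation~\ref{obs:hole} gives the reverse inequality.
\end{proof}

\begin{rem}
For even $n\ge6$, every MAPF instance on $G_{W^*}$ with at most $\mu(M_n)-2$ labeled pebbles is feasible. Indeed, by~\cite{BBS}, two holes suffice on any strongly connected digraph whose underlying graph is 2-connected and is not a cycle. The arcs found above, and their images under the half turn, have such an underlying graph. It arises from the $m\times m$ grid by splitting each vertex of one diagonal into two adjacent vertices, each keeping at least one old edge, and this operation preserves 2-connectivity.
\end{rem}

\begin{rem}
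If we view blocks as cells and vertices as dominoes, the sets that meet every block once are the domino tilings of the Aztec diamond of order $m$. There are $2^{m(m+1)/2}$ of them~\cite{EKLP}. By Theorem~\ref{th:oneway}, only two are independent.
\end{rem}

\section{$\C$-MIS problem on two-way square grids}\label{sec:twoway}
In this section, $G=\Gamma_n$ and $D=2$, which is the benchmark of~\cite{ACLS}. Routes can be reversed, so we treat $G_W$ as undirected. We prove the following result in Propositions~\ref{prop:constr}, \ref{prop:upper} and~\ref{prop:second}.

\begin{thm}\label{th:twoway}
For every $n\ge5$,
\[
\frac{2n^2-2n}5\le\mu(\Gamma_n)\le\frac{2n^2}5+\min\Bigl\{\frac25,\ 5-\frac{2n}{15}\Bigr\}.
\]
In particular, $\mu(\Gamma_n)=\frac25n^2-\Theta(n)$.
\end{thm}

\subsection{Construction of a large independent set}
The set in Figure~\ref{fig:twoway} occupies two diagonals out of every five. Pebbles can move along each occupied diagonal, but not from one to another. We connect the diagonals by changing the first two and the last two rows.

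Formally, let $Y$ be the set of points $(x,y)\in\Z\times\{0,\ldots,n-1\}$ such that $x+y$ has one of the following residues modulo 5:
\[
\begin{array}{c|ccccc}
\text{row }y&0&1&2,\ldots,n-3&n-2&n-1\\\hline
x+y&0,3&2&0,2&0&2,4
\end{array}
\]
Let $W_t$ be the part of $Y$ in columns $t,\ldots,t+n-1$. We identify this \emph{window} with $\Gamma_n$.

\begin{prop}\label{prop:constr}
For $n\ge5$, every $W_t$ is independent, and $|W_t|\ge2n(n-1)/5$ for some $t\in\{0,\ldots,4\}$.
\end{prop}
\begin{proof}
A step to the east or to the north increases $x+y$ by 1, so the table shows that $Y$ is admissible. Five consecutive columns contain $2n-2$ points of $Y$. Hence, the average of $|W_0|,\ldots,|W_4|$ is $2n(n-1)/5$. Note that $Y$ is invariant under a half turn of the strip that maps residue $s$ to $2-s$.

A \emph{chain} is the part of a diagonal $x+y=c$ in rows $1,\ldots,n-3$ if $c\equiv2$, or in rows $2,\ldots,n-2$ if $c\equiv0$. The chains cover $Y$, apart from rows $0$ and $n-1$. If $c\equiv2$, consecutive points $(x,y)$ and $(x-1,y+1)$ of a chain are joined by a route through $(x,y+1)$. Indeed, the other two neighbors of this point have residue 4 and lie below row $n-1$. The case $c\equiv0$ follows by the half turn.

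In rows 0 and 2, $Y$ occupies the columns congruent to 0 or 3. In row 1, it occupies those congruent to 1. Hence, the following paths, and their translates by multiples of $(5,0)$, are routes:
\begin{gather*}
(0,0),(1,0),(1,1);\qquad (1,1),(2,1),(2,0),(3,0);\\
(3,0),(4,0),(5,0);\qquad (3,0),(3,1),(3,2).
\end{gather*}
The first three join the points of $Y$ in rows 0 and 1, from left to right. We call this sequence the \emph{lower spine}. The lower end of a chain either belongs to the spine, or is joined to it within its column by the fourth route. By the half turn, there is an upper spine, attached to the upper ends of the chains.

Each of these routes stays between the columns of its endpoints. Therefore, the part of a spine or of a chain in the window is connected in $G_{W_t}$. A chain spans $n-3$ columns. So, if it meets the window, one of its ends is in the window and is attached to a spine. Finally, lower ends occur in all columns congruent to 1 or 3, hence in one of the last four columns of the window. The corresponding chain lies entirely in the window, and connects the two spines.
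\end{proof}

\subsection{Upper bounds}
Let $W$ be admissible. The \emph{load} $\ell(z)$ of a vertex $z\notin W$ is the number of its neighbors in $W$, and $N_i$ is the number of vertices of load $i$. A vertex is \emph{light} if its load is 0 or 1. A \emph{cluster} is a connected component of the subgraph induced by the light vertices. A \emph{connector} is a cluster or a single vertex of load 2.

\begin{lem}\label{lem:conn}
If $u,v$ are adjacent in $G_W$, some connector is adjacent to both. Conversely, the vertices of $W$ adjacent to one connector lie in one component of $G_W$.
\end{lem}
\begin{proof}
The inner vertices of a route from $u$ to $v$ have no neighbors in $W\setminus\{u,v\}$. So either one of them has load 2 and is adjacent to $u$ and $v$, or all of them lie in one cluster.

Conversely, a vertex of load 2 gives a route between its two neighbors in $W$. If a cluster is adjacent to $u$ and $v$, take a path in it from a neighbor of $u$ to a neighbor of $v$. List, in order, the neighbors in $W$ of its vertices of load 1. Consecutive entries of this list are equal or joined by a route.
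\end{proof}

If a cluster $K$ has $p$ vertices of load 1 and $f$ of load 0, define its \emph{cost} as
\[
c(K)=3p+4f-2\max\{p-1,0\}.
\]
This equals $p+4f+2$ if $p\ge1$, and $4f$ if $p=0$. In both cases,
\begin{equation}\label{eq:cost}
c(K)\ge p+2f+2\ge|K|+2.
\end{equation}
Let $\beta$ be the sum, over the four sides of the grid, of the number of vertices of $W$ on that side. Corners count twice.

\begin{lem}\label{lem:count}
If $W$ is independent, then
\[
10|W|+N_3+\sum_Kc(K)\le4n^2+2+\beta.
\]
\end{lem}
\begin{proof}
The loads add up to the sum of the degrees in $W$, which is $4|W|-\beta$. Summing $4-\ell(z)$ over $z\notin W$, we get
\[
N_3+2N_2+3N_1+4N_0=4n^2-8|W|+\beta.
\]
A cluster with $p$ vertices of load 1 is adjacent to at most $p$ vertices of $W$. Since $G_W$ is connected, Lemma~\ref{lem:conn} gives
\[
|W|-1\le N_2+\sum_K\max\{p(K)-1,0\}.
\]
The statement follows by eliminating $N_2$.
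\end{proof}

Lemma~\ref{lem:count} already gives the density $2/5$. For the finer bounds, we show that the costs near the boundary compensate for $\beta$. A \emph{gap} is the set of vertices of a side lying strictly between two consecutive vertices of $W$ on that side. There are at least $\beta-4$ gaps. A gap is \emph{tight} if it is a single vertex of load 3, and \emph{loose} otherwise.

\begin{obser}\label{obs:gap}
i) If two consecutive vertices of a side are not in $W$, one of them is light.

ii) If a loose gap is a single vertex $z$, the inner neighbor $z'$ of $z$ is light, and its only possible neighbor in $W$ is the one opposite to $z$.
\end{obser}
\begin{proof}
i) The two inner neighbors are adjacent, so one of them is not in $W$. The corresponding vertex of the side has degree at most 3, and two neighbors outside $W$.

ii) We have $z'\notin W$, since the gap is loose. The two neighbors of $z'$ in the direction of the side are adjacent to vertices of $W$, so they are not in $W$.
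\end{proof}

For each loose gap, we fix a light vertex given by Observation~\ref{obs:gap}, and call it the \emph{witness} of the gap.

\begin{prop}\label{prop:upper}
For $n\ge4$, $\mu(\Gamma_n)\le(2n^2+2)/5$.
\end{prop}
\begin{proof}
Let $W$ be independent, with $|W|\ge3$. First, we show that a light vertex exists. Otherwise, by Observation~\ref{obs:gap}, $W$ contains every second vertex of the boundary, and all gaps are tight. If $(0,0)\in W$, both its neighbors have load 3, so it is isolated in $G_W$. If $(0,0)\notin W$, then $(1,0),(0,1)\in W$, vertices $(2,0)$ and $(0,2)$ have load 3, and $(1,1)$ has load 4. So $\{(1,0),(0,1)\}$ is a component of $G_W$. Both cases are impossible.

A witness of type i) lies in its own gap, and one of type ii) is not on the boundary. So a vertex can serve several gaps only as a witness of type ii) for different sides. In this case it has load 0 and, since $n\ge4$, it serves only two gaps. By~\eqref{eq:cost}, $\sum_Kc(K)$ is strictly larger than the number of loose gaps. Moreover, $N_3$ is at least the number of tight gaps. Hence, $N_3+\sum_Kc(K)\ge\beta-3$. Lemma~\ref{lem:count} gives $10|W|\le4n^2+5$, and the left side is even.
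\end{proof}

\begin{prop}\label{prop:second}
For $n\ge4$, $\mu(\Gamma_n)\le\frac25n^2-\frac2{15}n+5$.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:upper}, we may assume that $n\ge8$. Let $W$ be independent. The strip $S=\{0,\ldots,n-5\}\times\{0,1,2,3\}$ and its three images under quarter turns are disjoint. We argue on $S$ and on the lower side. Suppose that this side has $\beta_0$ vertices of $W$, $\tau$ tight gaps and $\lambda$ loose gaps, so that $\tau+\lambda\ge\beta_0-1$.

A \emph{piece} is a component of the subgraph induced by the light vertices of $S$ that meets row 0 or row 1. The \emph{value} of a piece $P$ is $|P|+2$ if $P$ is a whole cluster, and $|P|$ otherwise. By~\eqref{eq:cost}, the total value of the pieces of the four strips is at most $\sum_Kc(K)$.

Let $P$ occupy $a$ columns. If $P$ meets row 3, a spanning tree of $P$ has at least $a-1$ horizontal and two vertical edges, so $|P|\ge a+2$. If $P$ meets neither row 3 nor column $n-5$, it is a whole cluster. In both cases, its value is at least $a+2$. At most two pieces meet column $n-5$. Let $X$ be the set of columns occupied by pieces, and let $I$ range over the maximal intervals of $X$. Then, the total value $\omega$ of the pieces of $S$ satisfies
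\[
\omega\ge\sum_I(|I|+2)-4.
\]
Witnesses of different gaps of the side lie in columns at distance at least 2, and at most two of them lie beyond column $n-5$. Hence, $\lambda\le2+\sum_I(|I|+1)/2$. Since $|I|\ge1$,
\begin{equation}\label{eq:side}
\tau+\omega-\beta_0+7\ge\sum_I\frac{|I|+3}2\ge\sum_I\frac{|I|+5}3.
\end{equation}

We claim that $X$ meets any six consecutive columns among $1,\ldots,n-5$. Otherwise, by Observation~\ref{obs:gap}, these columns contain vertices $(x-2,0),(x,0),(x+2,0)$ of $W$, separated by tight gaps. Then, all neighbors of $(x,0)$ have load at least 3, so it is isolated in $G_W$, a contradiction. The claim gives $n-5\le5+\sum_I(|I|+5)$. So, by~\eqref{eq:side}, $\tau+\omega\ge\beta_0-7+(n-10)/3$. Summing over the four sides,
\[
N_3+\sum_Kc(K)\ge\beta-28+\frac{4(n-10)}3.
\]
By Lemma~\ref{lem:count}, $10|W|\le4n^2-\frac43n+\frac{130}3$.
\end{proof}

\subsection{A lower bound for the Random heuristic}
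Started from the empty set, the \emph{Random} variant of \cite[Algorithm 1]{ACLS}, with uniform choices, is equivalent to the following procedure. It scans the vertices in uniformly random order, and adds a vertex $v$ to the current set $U$ whenever $U\cup\{v\}$ is independent.

\begin{lem}\label{lem:add}
Let $U\ne\emptyset$ be independent, and let $v$ have distance at least 3 from $U$. Then, $U\cup\{v\}$ is independent if and only if the cluster $K$ of $v$, with respect to $U$, is adjacent to $U$.
\end{lem}
\begin{proof}
Adding $v$ raises the load of its neighbors from 0 to 1, and changes no other load. So $K\setminus\{v\}$ splits into clusters, each adjacent to $v$. All other connectors are unchanged and are not adjacent to $v$. The statement follows from Lemma~\ref{lem:conn}.
\end{proof}

\begin{prop}\label{prop:random}
There is $\varepsilon>0$ such that, for all large $n$, the above procedure on $\Gamma_n$ returns more than $(\frac25-\varepsilon)n^2$ vertices with probability at most $e^{-\varepsilon n^2}$.
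\end{prop}
\begin{proof}
Let $W$ be the output. Take $k=\lfloor n/11\rfloor^2$ disjoint boxes of size $11\times11$. In each box, with the origin at its center, mark $(-1,0)$, $(2,0)$, $(0,2)$ and $(0,-2)$. These vertices have pairwise distance at least 3. A box is \emph{bad} if its marked vertices are scanned before its other vertices. Boxes are bad independently, with probability $q=1/\binom{121}4$.

We claim that a bad box contains a vertex that is light with respect to $W$. Let $v$ be its first scanned vertex, and let $U$ be the set at that time. Vertex $v$ and its neighbors have distance at least 3 from $U$, and lie in one cluster. If $v$ is rejected, by Lemma~\ref{lem:add} none of these five vertices can be added to $U$. Since subsets of independent sets are independent, none of them is in $W$, so $v$ is light.

Suppose that $v$ is accepted. When a later marked vertex is scanned, the unselected vertices of the central $9\times9$ box are light and form a connected set adjacent to $v$. By Lemma~\ref{lem:add}, all marked vertices are accepted. One neighbor of the center is marked, and the other three are adjacent to marked vertices. So the center has load 1 with respect to $W$, which proves the claim.

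By the Chernoff bound, at least $qk/2$ boxes are bad, except with probability $e^{-qk/8}$. In this case, \eqref{eq:cost} and Lemma~\ref{lem:count}, with $\beta\le4n$, give $10|W|\le4n^2+4n+2-qk/2$. We can take $\varepsilon=q/3000$.
\end{proof}

This value of $\varepsilon$ is very small, so the proposition is only an asymptotic statement.

\section{Larger safety distances and higher dimensions}
In this section, all grids are two-way. Both constructions use the following lemma, which connects a periodic pattern through an empty margin.

\begin{lem}\label{lem:margin}
Let $d\ge2$, and let $Y\subset\Z^d$ be an admissible set, partitioned into two-sided infinite arithmetic progressions. Assume that any two consecutive terms $y,y'$ of a progression are joined by a lattice path at distance at least $D$ from $Y\setminus\{y,y'\}$. Then, $W=Y\cap[D,n-1-D]^d$ is independent on $\Gamma_{n,d}$.
\end{lem}
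\begin{proof}
The boundary of the grid is connected, and has distance at least $D$ from $W$. By convexity, each progression meets $W$ in consecutive terms. Two consecutive terms in $W$ are adjacent in $G_W$: if their path leaves the grid, replace the part between its first and last boundary vertices by a path in the boundary.

Now let $u$ be the last term of a progression in $W$. Following the paths to the subsequent terms, we reach the boundary while staying at distance at least $D$ from $W\setminus\{u\}$. Hence, the last terms of any two progressions are adjacent in $G_W$.
\end{proof}

For both upper bounds, we fix a rooted spanning tree of $G_W$. For each $u\in W$ other than the root, we denote by $\pi(u)$ its parent, and by $s(u)$ the second vertex of a route from $u$ to $\pi(u)$.

\subsection{Even safety distances}
\begin{thm}\label{th:even}
For every fixed even $D\ge2$,
\[
\mu(\Gamma_n,D)=\frac{4n^2}{2D^2+D}+O(n).
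\]
\end{thm}
\begin{proof}
We use coordinates $(i,j)=(x+y,x-y)$. The lattice becomes $\Lambda=\{(i,j)\in\Z^2:i+j\text{ even}\}$, the steps become $(\pm1,\pm1)$, and the distance becomes the maximum norm. Set $Q(p)=p+[0,D]^2$. Two points $p,p'$ have distance at least $D$ if and only if $Q(p)$ and $Q(p')$ have disjoint interiors.

\emph{Lower bound.} For each $t\in\Z$, take the two progressions
\begin{align*}
&\{(t+Dk,\ t(2D+1)):k\in\Z\},\\
&\{(t+Dk,\ t(2D+1)+D):k\in\Z\}.
\end{align*}
Their union over $t$ is an admissible subset of $\Lambda$, of density $4/(2D^2+D)$. A progression at height $j$ has the next progression at vertical distance $D+1$ on one side, say above. Then, its consecutive terms are joined by the zigzag of $D$ steps that alternates between heights $j$ and $j+1$. This zigzag has distance at least $D$ from all other points of the pattern, so Lemma~\ref{lem:margin} applies.

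\emph{Upper bound.} Let $W$ be independent. A \emph{cell} is a unit square with integer corners. For $z\in\Lambda$, let $h(z)$ be the number of cells with corner $z$ that are covered by no $Q(w)$, $w\in W$. Let $Z\subset\Lambda$ correspond to the grid enlarged by $D$ on each side. It contains all points of $\Lambda$ that belong to a square $Q(w)$. Every cell has exactly two corners in $\Lambda$, so
\begin{equation}\label{eq:area}
4(n+2D)^2=2D^2|W|+\sum_{z\in Z}h(z).
\end{equation}
To each $u\in W$ other than the root, we assign points of $\Lambda$ whose values of $h$ add up to at least $D$. These points will belong to $Q(u)$, and to no other square of $W$ except possibly $Q(\pi(u))$. Two vertices cannot be parents of each other, so no point is assigned twice. Then, \eqref{eq:area} gives $(2D^2+D)|W|\le4(n+2D)^2+D$, as required.

Since $D$ is even, the symmetries of $Q(u)$ preserve $\Lambda$. So we may assume that $u=(0,0)$ and $s(u)=(1,1)$. Set $v=\pi(u)$. A cell of $Q'=[1,D+1]^2$ can be covered only by $Q(u)$ or $Q(v)$. If $Q(v)$ covers such a cell, both coordinates of $v$ lie in $[2-D,D]$, and one equals $D$. In this case, up to exchanging coordinates, $v=(D,b)$ with $b$ even.

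Whether or not this happens, the strip $[1,D]\times[D,D+1]$ is uncovered. We assign to $u$ the points $(2,D),(4,D),\ldots,(D-2,D)$. Each has two cells in $Q(u)$ and two in the strip, so together they contribute $D-2$.

We also assign the corner $(D,D)$, whose four cells lie in $Q'$. One of them is in $Q(u)$. So $h(D,D)\ge2$, unless $Q(v)$ covers two of them. This occurs only if $v=(D,b)$ with $2\le b\le D-2$, and then $h(D,D)=1$. In this case, we also assign the point $(D,b)$. Its four cells lie in $Q'$, two of them in $Q(u)$ and one in $Q(v)$, so $h(D,b)=1$. In every case, the total is at least $D$.
\end{proof}

\subsection{Grids of higher dimension}
\begin{thm}\label{th:dim}
For $D=2$ and every fixed $d\ge3$,
\[
\frac{n^d}3-O(n^{d-1})\le\mu(\Gamma_{n,d})\le\frac{(n+4)^d+1}{3-\frac1{d(d-1)}}.
\]
\end{thm}
\begin{proof}
\emph{Lower bound.} Let $r(x)=x_1+x_2\bmod6$. Let $Y$ contain the points with $r(x)\in\{1,2\}$ and even coordinate sum, and those with $r(x)\in\{4,5\}$ and odd coordinate sum. This set is admissible and, since $d\ge3$, has density $1/3$. It is a union of progressions with difference $e_1-e_2$.

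Two consecutive terms have a common neighbor $z$ with $r(z)\in\{0,3\}$. The neighbors $z\pm e_i$, $i\ge3$, have the same value of $r$, so they are not in $Y$. The two remaining neighbors of $z$ have coordinate sums of the same parity as the two terms, but lie in a slab that requires the opposite parity. Hence, they are not in $Y$, and Lemma~\ref{lem:margin} applies.

\emph{Upper bound.} Let $W$ be independent, and let $Z$ be the grid enlarged by 2 on each side, with $N=(n+4)^d$ points. We define loads in $\Z^d$ as in Section~\ref{sec:twoway}. The neighbors of $s(u)$ in $W$ are $u$ and possibly $\pi(u)$. So the points $s(u)$ are distinct, and form a set $L$ of $|W|-1$ points of load at most 2. Give each $z\in Z\setminus W$ the charge
\[
\sigma(z)=\begin{cases}2-\ell(z),&z\in L,\\2d-2-\ell(z),&z\notin L.\end{cases}
\]
The loads add up to $2d|W|$, so
\begin{equation}\label{eq:charge}
\sum_z\sigma(z)=(2d-2)(N-3|W|)+2d-4.
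\end{equation}
Only two kinds of points have negative charge. \emph{Full} points have load $2d$ and charge $-2$. \emph{Heavy} points have load $2d-1$ and charge $-1$.

Let each heavy point $y$ take one unit from its only neighbor $z=y+e$ outside $W$. For a direction $f\perp e$, point $z+f$ is adjacent to $y+f\in W$. So the only possible neighbor of $z$ in $W$ is $z+e$. If $\ell(z)=1$, this determines $y$, so $z$ pays once, and $\sigma(z)\ge1$. If $\ell(z)=0$, then $\sigma(z)=2d-2$. Its charge becomes negative only if $z$ has at least $2d-1$ heavy neighbors, and it remains at least $-2$. We call such a point a \emph{vacancy}. If $F$ is the total number of full points and vacancies, we obtain $\sum_z\sigma(z)\ge-2F$.

It remains to bound $F$. For $u\in W$ with $s(u)=u+e$, we call a pair $(u,y)$ \emph{special} if $y=u-e$, or if $y=u+f$ with $f\perp e$ and $u+e+f\in W$. Since $\ell(s(u))\le2$, at most two special pairs contain $u$. We also call special the $2d$ pairs formed by the root and a neighbor. If $y$ is full, all $2d$ pairs $(u,y)$, with $u$ adjacent to $y$, are special.

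Now let $z$ be a vacancy. There are at least $2(d-1)^2$ unordered pairs of perpendicular directions $a,b$ such that $z+a$ and $z+b$ are heavy. For each of them, $u=z+a+b$ is in $W$. We claim that $(u,z+a)$ and $(u,z+b)$ are special. We may assume that $u$ is not the root. For $g\perp a,b$, point $u+g$ is adjacent to $u$, $z+a+g$ and $z+b+g$, which are all in $W$. Points $u-a$ and $u-b$ are heavy. So $s(u)$ is $u+a$ or $u+b$, say $u+a$. Since $u+a-b=z+2a\in W$, the claim follows.

A heavy point is adjacent to at most one vacancy. Thus, each vacancy has at least $4(d-1)^2\ge2d$ special pairs of its own. Hence, $2dF\le2|W|+2d$. With~\eqref{eq:charge}, this gives $(2d-2)(N+1-3|W|)\ge-2|W|/d$, which is the stated bound.
\end{proof}

For $d=3$, the optimal density is between $1/3$ and $6/17<0.353$. We can now compare the reduction with arbitrary planners.

\begin{cor}\label{cor:ratio}
For every fixed even $D\ge2$,
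\[
\lim_{n\to\infty}\frac{\mu(\Gamma_n,D)-1}{\nu(\Gamma_n,D)}=\frac{2D}{2D+1},
\]
which is $4/5$ for $D=2$. For $D=2$ and fixed $d\ge3$, all limit points of the same ratio on $\Gamma_{n,d}$ lie between $2/3$ and $2/\bigl(3-\frac1{d(d-1)}\bigr)$.
\end{cor}
\begin{proof}
Take an admissible set with no vertex in the layer $x_1=n-1$. Move each pebble by $e_1$, in non-increasing order of $x_1$. The distance between a moved and an unmoved pebble exceeds its initial value, so this plan is consistent. It can be reversed and repeated forever. Hence, $\nu$ is within $n^{d-1}$ of the size of the largest admissible set.

For $d=2$, this size is $2n^2/D^2+O(n)$. Indeed, \eqref{eq:area} holds for every admissible set, and the lattice $(D\Z)^2\subset\Lambda$ has density $2/D^2$. For $D=2$, the size is $n^d/2+O(n^{d-1})$, attained by a checkerboard. The statement follows from Theorems~\ref{th:even} and~\ref{th:dim}.
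\end{proof}

\section{Numerical comparison}
Table~\ref{tab} compares our bounds on $\mu(\Gamma_n)$ with the values in the arXiv version of~\cite{ACLS}, where \emph{Random} is the best of 100 runs. Our columns require no search. Set $W_t$ is that of Proposition~\ref{prop:constr}, with $t=3$ for $n=9$ and $t=0$ otherwise. The upper bound is that of Proposition~\ref{prop:upper}.

\begin{table}[h!]
\centering
\caption{Cardinalities of independent sets on $\Gamma_n$, for $D=2$.}
\label{tab}
\begin{tabular}{|r|r|r|r|r|}
\hline
$n$&Greedy \cite{ACLS}&Random \cite{ACLS}&$|W_t|$&Upper bound\\
\hline
5&9&10&8&10\\
6&13&14&12&14\\
7&17&18&18&20\\
8&22&23&23&26\\
9&27&29&30&32\\
10&32&35&36&40\\
11&40&43&44&48\\
12&49&50&54&58\\
\hline
\end{tabular}
\end{table}

The upper bound confirms the optimum for $n=5$ without enumeration. It also shows that the value 14, reported for $n=6$, is optimal. The construction is worse than the heuristics for $n=5,6$, matches the best value for $n=7,8$, and improves all values for $n=9,\ldots,12$.

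\section{Conclusion and future works}
We measured how far the reduced graph method can go on obstacle-free grids. With alternating one-way lanes, even side and non-adjacent agents, it attains the fleet capacity exactly. On two-way square grids with non-adjacent agents, an explicit set solves $\C$-MIS up to a factor $1-O(1/n)$. There, a better heuristic can gain only $O(n)$ vertices, and the missing fifth of the fleet capacity requires a different reduction.

Three questions remain open. We located the linear term of $\mu(\Gamma_n)$ only between $-\frac25n$ and $-\frac2{15}n$. We do not know whether the density $1/3$ is optimal for $d\ge3$. Finally, the proof of Theorem~\ref{th:even} uses the parity of $D$ in both directions, and we did not determine the density for odd safety distances.

\end{document}
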